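# How Sparse Can the Outlier Indicator Vector Be? Exact Statistical and Computational Limits in Robust Mean Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust mean estimation can be posed as $\ell_p$ minimization of an outlier indicator vector, subject to a covariance bound inflated by a factor $c_1^2$. We determine the exact trade-off between this inflation and sparsity. For samples from any $d$-dimensional distribution with bounded covariance, it suffices to flag the outliers and $d/(c_1^2-1)$ further points on average, and this constant is optimal. For arbitrary data and every $0\le p<1$, we find an explicit function $\theta_p(c_1)$ such that a polynomial-time algorithm comes within $\theta_p(c_1)d$ of the uninflated optimum, while any smaller coefficient is NP-hard. The loss vanishes exactly when $c_1\ge\min\{2,p^{-1/2}\}$. Both upper bounds follow from a single one-pass selection rule, which takes the place of hard thresholding.

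## I. Introduction

Most efficient methods for robust mean estimation in high dimensions look for a large part of the data whose covariance has small spectral norm [2]–[5]. The order of the achievable error is now understood up to the breakdown point [6].

Deshmukh, Liu and Veeravalli [1] formulated this search in the language of compressive sensing. They minimize the $\ell_0$ or $\ell_p$ 'norm' of an *outlier indicator vector* under a second moment constraint inflated by $c_1^2$. They prove that every sufficiently sparse feasible vector gives a good estimate. Their analysis sets aside $O(d\log d)$ clean points in addition to the outliers. For $p<1$, it does not say how sparse a vector can be found efficiently.

We ask: *exactly how much sparsity does a given inflation $c_1$ buy, and how much of it is available in polynomial time?*

On the statistical side, the logarithm also appears in [2], [6] and in the stability theorem of [7]. Stability has recently been revisited in [8]. Our claim of novelty here concerns the exact constant.

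On the computational side, the closest work concerns vectors with a known center. The barrier method [9] gives column selection results [12] and one-sided spectral rounding [13], up to constant factors. The Kadison–Singer theorem [11] now has polynomial-time versions [15], [16], which address two-sided discrepancy. A bound of Marchenko–Pastur type is known for E-optimal design when vectors may be repeated [14], but a datapoint cannot be kept twice. Constant-gap NP-hardness is known for Weaver's problem [17] and for column selection [18]. We know of no matching upper and lower bounds for the programs of [1].

*Contributions:*

- We show that $d/(c_1^2-1)$ clean points are enough to discard, under a second moment assumption alone, and that this is asymptotically exact (Theorem 1).
- We prove an NP-hardness threshold $\theta_p(c_1)d$ for the $\ell_p$ program, for every $0\le p<1$ (Theorem 2). It holds against arbitrary fractional solutions.
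- We give a deterministic algorithm that meets this threshold, up to an arbitrarily small change in $c_1$ (Theorem 3). It needs neither the center nor the true fraction of outliers.

## II. The optimization problems and their limits

**Definition 1.** An *$\epsilon$-corrupted sample* $y_1,\dots,y_n$ from a distribution $P$ on $\mathbb R^d$ is obtained by drawing $\tilde y_1,\dots,\tilde y_n$ i.i.d. from $P$ and letting an adversary who sees them change at most $\epsilon n$ of them.

For $p\in[0,1]$ write $\|h\|_p^p=\sum_ih_i^p$, with $0^0=0$. The programs of [1] are

$$
\mathrm{OPT}_p(c_1)=\min_{h\in[0,1]^n,\;x\in\mathbb R^d}\|h\|_p^p\quad\text{s.t.}\quad\sum_{i=1}^n(1-h_i)(y_i-x)(y_i-x)^\top\preceq c_1^2\sigma^2nI. \tag{1}
$$

A pair $(h,x)$ satisfying the constraint is called *$c_1$-feasible*. Note that $\mathrm{OPT}_p\le\mathrm{OPT}_0$. We first ask how sparse a feasible vector exists.

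**Theorem 1.** *Let $c_1>1$. Consider an $\epsilon$-corrupted sample, of any size $n$, from a distribution with covariance $\Sigma\preceq\sigma^2I$.*

1) *We have*
$$
\mathsf E\,\mathrm{OPT}_0(c_1)\le\epsilon n+\operatorname{tr}\big(\Sigma(c_1^2\sigma^2I-\Sigma)^{-1}\big)\le\epsilon n+\frac d{c_1^2-1}.
$$

2) *If $0<\gamma\le1$ and $1+\gamma<c_1^2$, then with probability at least $1-\delta$,*
$$
\mathrm{OPT}_0(c_1)\le\epsilon n+\frac{(1+\gamma)\operatorname{tr}\Sigma}{(c_1^2-1-\gamma)\sigma^2}+\frac{\log(1/\delta)}\gamma .
$$

3) *Let $d\to\infty$ with $n\ge c_1^2d/(c_1^2-1)^2$, and let $\epsilon=0$. There are distributions with $\Sigma=\sigma^2I$ for which $\mathrm{OPT}_0(c_1)/d\to1/(c_1^2-1)$ in probability.*

The proof is in the Appendix. We reveal the clean points one at a time, reserving room in the constraint for the expected contribution of those not yet seen. Releasing one reservation lowers a barrier potential. On average, this decrease pays for either keeping or discarding the next point.

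We next ask how sparse a feasible vector can be computed. For $0\le p<1$ let $c_p^*=\min\{2,p^{-1/2}\}$, with $c_0^*=2$. For $1<c_1\le c_p^*$ define

$$
a=\min\Big\{1-\frac1{c_1^2},\ 1-\sqrt p,\ \frac1{c_1}\Big\},\qquad
\theta_p(c_1)=\frac{c_1^{-2}-(1-a)^2}{a^2}. \tag{2}
$$

Explicitly,

$$
\theta_p(c_1)=\begin{cases}1/(c_1^2-1)&\text{if }a=1-c_1^{-2},\\ (c_1^{-2}-p)/(1-\sqrt p)^2&\text{if }a=1-\sqrt p,\\ c_1(2-c_1)&\text{if }a=1/c_1.\end{cases}
$$

This function is continuous, positive for $c_1<c_p^*$, and zero at $c_p^*$. We set it to zero for larger $c_1$.

**Theorem 2.** *Fix $0\le p<1$, $1<c_1<c_p^*$ and $\eta,\check\epsilon>0$. Given rational datapoints, $\sigma^2$, and a number $k\le\check\epsilon n$, it is NP-hard to distinguish*

$$
\mathrm{OPT}_0(1)\le k\qquad\text{from}\qquad\mathrm{OPT}_p(c_1)>k+(\theta_p(c_1)-\eta)d .
$$

The proof is in the Appendix. It starts from Feige's set systems [19] and splits each set into rank-one terms in a rotated basis, a device used with small explicit bases in [17]. We use large generic bases. In a negative instance, almost all weight must be spread thinly over the sets. Such weights obey approximate Schwinger–Dyson identities (see [21]), which bound the $\ell_p$ objective.

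**Remark 1.** For $p=0$, the threshold is $1/(c_1^2-1)$ until $c_1$ reaches the golden ratio $\varphi$, and then $c_1(2-c_1)$ until $c_1=2$. Thus for $c_1\le\varphi$, the costs of sampling and of computation have the same constant.

**Remark 2.** Relaxing $\ell_0$ to $\ell_p$ need not lower the threshold. We have $\theta_p(c_1)=\theta_0(c_1)$ whenever $\sqrt p\le\max\{c_1^{-2},1-1/c_1\}$, hence for all $c_1$ when $p\le\varphi^{-4}\approx0.146$. For the values $p=1/2$ and $c_1=1.1$ used in the experiments of [1], both thresholds are about $4.76$.

## III. Algorithm

### A. A sequential selection rule

The rule takes vectors $v_1,\dots,v_n$, *reservations* $X_1,\dots,X_n\succeq0$, and a matrix $Q\succ\sum_iX_i$. Put $B_i=\sum_{j>i}X_j$, and let $A_i$ be the sum of $v_jv_j^\top$ over the kept indices $j\le i$. For $i=1,\dots,n$, compute

$$
M_i=(Q-A_{i-1}-B_i)^{-1},\qquad G_i=M_i+M_iB_iM_i,\qquad s_i=v_i^\top G_iv_i, \tag{3}
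$$

and **keep $i$ if and only if $s_i<1$**.

The underlying potential is a weighted barrier of the kind used in [9], [11], [12]. Running a barrier along a random sample is an idea of Srivastava and Vershynin [10]. The choice $X_i=\Sigma$ gives Theorem 1. The choice $X_i=u_iv_iv_i^\top$ rounds fractional weights $u_i$.

### B. Weighted $\ell_1$ minimization and rounding

Write $c=c_1^2$ and $g(w)=1-(1-w)^p$, so that $\|h\|_p^p=n-\sum_ig(1-h_i)$. Fix $\eta>0$. For a candidate center $x$, let

$$
v_i=\frac{y_i-x}{(1+\eta)\sigma\sqrt n},\qquad t_i=\min\{1,\|v_i\|^{-2}\},\qquad\pi_i=\frac{g(t_i)}{t_i}\in[0,1].
$$

We use the following packing semidefinite program (SDP) and its dual. Their values agree by strict feasibility:

$$
V(x)=\max\Big\{\sum_i\pi_iw_i:\ w\in[0,1]^n,\ \sum_iw_iv_iv_i^\top\preceq I\Big\}
=\min_{Y\succeq0}\Big\{\operatorname{tr}Y+\sum_i(\pi_i-v_i^\top Yv_i)_+\Big\}. \tag{4}
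$$

> **Algorithm 1.**
>
> **Inputs:** the data, $\sigma$, $p\in[0,1)$, $c_1\in(1,c_p^*]$, $\eta>0$ and $\check\epsilon<1/2$.
>
> **Initialize:** Set $\rho=2/(1-2\check\epsilon)$, $\nu=\lceil\rho^2/\eta\rceil$ and $\kappa=c(1-a)$. Compute $x^{(0)}$ by the filter of Lemma 4.
>
> **Step 1.** Build a tree of depth $\nu-1$ rooted at $x^{(0)}$. The children of $x$ are $x\pm\sigma\sqrt\eta\,e$, where $e$ ranges over the top $\min\{\nu,d\}$ orthonormal eigenvectors of an optimal $Y$ in (4). Choose the node $x$ with the largest $V(x)$, and an optimal $w$ there.
>
> **Step 2.** Put $u_i=\min\{1,\kappa w_i\}$ and $F=\{i:u_i=1\text{ or }1-\|v_i\|^2/(ca)<p\}$. Run (3) on the indices outside $F$, with $X_i=u_iv_iv_i^\top$ and $Q=cI-\sum_{i\in F}u_iv_iv_i^\top$. Let $w'_i$ be $u_i$ on $F$, $1$ on kept indices, and $0$ elsewhere.
>
> **Step 3.** Put $w''_i=\min\{1,cw_i\}$.
>
> **Output:** $x$, and the vector $\hat h\in\{\mathbf 1-w',\mathbf 1-w''\}$ with the smaller objective value.

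**Theorem 3.** *Suppose $n\ge\rho^2/\eta^2$ and $\mathrm{OPT}_p(1)\le\check\epsilon n$. Then the output of Algorithm 1 is $(1+\eta)c_1$-feasible, and*

$$
\|\hat h\|_p^p\le\mathrm{OPT}_p(1)+\theta_p(c_1)\,d .
$$

The proof is in the Appendix. If $V(x)$ is too small, the dual solution points toward a better center, as in [4]. Once the center is good, the two roundings together cover the three cases of (2).

By continuity of $\theta_p$, we can instead obtain a $c_1$-feasible pair with any coefficient larger than $\theta_p(c_1)$. Theorem 2 rules out any smaller coefficient unless P = NP. In particular, the inflation threshold for matching $\mathrm{OPT}_p(1)$ with no loss is exactly $c_p^*$.

**Remark 3.** Applying Lemma 1(3) to an optimal $\ell_1$ solution shows that every dataset satisfies $\mathrm{OPT}_0(c_1)\le\mathrm{OPT}_1(1)+d/(c_1^2-1)$.

Theorems 1 and 3 also give a computable, logarithm-free form of the $\ell_0$ guarantee of [1].

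**Corollary 1.** *Take an $\epsilon$-corrupted sample from a distribution with mean $\mu$ and covariance $\Sigma\preceq\sigma^2I$. Suppose $n\ge\rho^2$ and $\epsilon':=\epsilon+\operatorname{tr}\Sigma/(\sigma^2n\delta)\le\check\epsilon$. Run Algorithm 1 with $p=0$, $c_1=2$, $\eta=1$, and $\sqrt2\sigma$ in place of $\sigma$. With probability at least $1-2\delta$, we have $\|\hat h\|_0\le\epsilon'n$, and the average $\hat x$ of the points with $\hat h_i=0$ satisfies*

$$
\|\hat x-\mu\|=O\Big(\sigma\sqrt{\epsilon'/(1-2\epsilon')}\Big).
$$

### C. Complexity analysis

We treat eigendecompositions and solutions of (4) as exact polynomial-time primitives, and do not track numerical precision. Step 1 solves at most $(2\nu)^\nu$ SDPs. This number is independent of $n$ and $d$, but grows rapidly as $\eta\to0$ or $\check\epsilon\to1/2$. If the center is prescribed, one SDP suffices. Step 2 takes $O(nd^2+d^3)$ operations using rank-one updates.

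Table I compares the guarantees for $p=0$, with $k=\mathrm{OPT}_0(1)$. Our threshold is optimal among losses proportional to $d$. Bounds in terms of $k$ can be better when $k$ is small.

**Table I: Theoretical comparison**

| Method | Center | Points flagged beyond $k$ |
|---|---|---|
| $\ell_1$ solution thresholded at $1-c_1^{-2}$ | known | $k/(c_1^2-1)$ |
| Spectral rounding [13], no inflation | known | $O(\sqrt{kd}+d)$ |
| Algorithm 1 | unknown | $\theta_0(c_1)d$ |

## IV. Conclusion

We determined the exact number of clean points per dimension that the outlier indicator program may have to discard. We also determined the exact loss per dimension incurred by solving its $\ell_p$ versions in polynomial time. It remains open whether this loss can be attained in near-linear time, and what the optimal guarantee is as a joint function of $k$ and $d$.

## Appendix

### A. Technical preliminaries

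If $\bar y$ is the mean of the $y_i$ under weights $w_i\ge0$, then for every $x$,

$$
\sum_iw_i(y_i-x)(y_i-x)^\top=\sum_iw_i(y_i-\bar y)(y_i-\bar y)^\top+\Big(\sum_iw_i\Big)(x-\bar y)(x-\bar y)^\top. \tag{5}
$$

Hence the center of a feasible pair may be taken to be its weighted mean.

Besides the Marchenko–Pastur law and Gaussian concentration [21], we use two published results.

**Label Cover** (the PCP theorem and [20], in the regular form of [19]). An instance is a biregular bipartite graph with a map $f_{ue}:\mathcal A\to\mathcal B$ on each edge $(u,e)$. A labeling $(\alpha_u),(\beta_e)$ satisfies that edge if $f_{ue}(\alpha_u)=\beta_e$. For every $s>0$ there are constant degrees and alphabets for which it is NP-hard to distinguish fully satisfiable instances from those in which at most a fraction $s$ of the edges can be satisfied.

**Concentration on $SO(N)$** [22, Theorem 5.17]. Let $F$ be a function of independent Haar matrices in $SO(N)$ that is $\lambda$-Lipschitz for the $\ell_2$-sum of the Frobenius metrics. Then $\mathsf P(|F-\mathsf EF|\ge t)\le2\exp(-(N-2)t^2/(24\lambda^2))$.

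### B. Technical lemmas

**Lemma 1.** *Let $S$ be the set kept by rule (3), and let $\Phi_0=\operatorname{tr}(B_0(Q-B_0)^{-1})$.*

1) *The rule is well defined, and $\sum_{i\in S}v_iv_i^\top\prec Q$.*

2) *We have $\sum_{i=1}^n\operatorname{tr}(G_iX_i)-\sum_{i\in S}s_i\le\Phi_0$.*

3) *If $X_i=u_iv_iv_i^\top$ with $u_i\in[0,1]$, then $|S|\ge\sum_iu_i-\Phi_0$.*

*Proof.* Let $\Phi_i=\operatorname{tr}(B_i(Q-A_i-B_i)^{-1})$, and assume inductively that $A_{i-1}+B_{i-1}\prec Q$. Then $M_i^{-1}\succ X_i$. Since $(I-Z)^{-1}\succeq I+Z$ for $0\preceq Z\prec I$,

$$
(M_i^{-1}-X_i)^{-1}\succeq M_i+M_iX_iM_i\succeq M_i .
$$

Taking the trace against $B_{i-1}=B_i+X_i$ gives

$$
\Phi_{i-1}\ge\operatorname{tr}(B_iM_i)+\operatorname{tr}(G_iX_i).
$$

If $i$ is discarded, then $A_i+B_i\prec Q$ and $\Phi_i=\operatorname{tr}(B_iM_i)$. If $i$ is kept, then $q:=v_i^\top M_iv_i\le s_i<1$, so again $A_i+B_i\prec Q$. In that case the Sherman–Morrison formula gives

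$$
\Phi_i=\operatorname{tr}(B_iM_i)+\frac{s_i-q}{1-q}\le\operatorname{tr}(B_iM_i)+s_i .
$$

This proves 1). Summing over $i$ and using $\Phi_n=0$ proves 2).

In the setting of 3), part 2) gives

$$
\Phi_0\ge\sum_{i\notin S}u_is_i-\sum_{i\in S}(1-u_i)s_i\ge\sum_{i\notin S}u_i-\sum_{i\in S}(1-u_i)=\sum_iu_i-|S|.\qquad\blacksquare
$$

**Lemma 2.** *Let $p\in[0,1]$ and $\psi(q)=\max\{p,1-q\}$. The function $g$ is convex on $[0,1]$, the ratio $g(w)/w$ is nondecreasing, and $pw\le g(w)\le w$. Moreover,*

$$
g(w)(1-qw)\le\psi(q)\,w\qquad\text{for all }w\in[0,1],\ q\ge0. \tag{6}
$$

*Proof.* Only (6) needs an argument. At $q=1-p$ it is equivalent to $1-w\le(1-w)^p(1-(1-p)w)$, which follows from Bernoulli's inequality. Raising $q$ does not increase the left side of (6). Lowering $q$ by $t$ adds $twg(w)$ to the left side and $tw$ to the right side. $\blacksquare$

**Lemma 3.** *Both $w'$ and $w''$ in Algorithm 1 give $(1+\eta)c_1$-feasible pairs, and*

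$$
\max\Big\{\sum_ig(w_i'),\ \sum_ig(w_i'')\Big\}\ge V(x)-\theta d,\qquad\theta=\theta_p(c_1).
$$

*Proof.* By (2), $1\le\kappa<c$. In Step 2 we have $Q-B_0\succeq(c-\kappa)I=caI$. Feasibility of $w'$ follows from Lemma 1(1), and that of $w''$ is immediate.

Put $\ell_i=\|v_i\|^2$ and $H=\{i:u_i=1\}$. Taking traces in (4) gives $\sum_iw_i\ell_i\le d$. Also $\Phi_0\le\sum_{i\notin F}u_i\ell_i/(ca)$. Using Lemma 1(3) outside $F$ and $g(u_i)\ge pu_i$ on $F\setminus H$, we obtain

$$
\sum_ig(w_i')\ge|H|+\sum_{i\notin H}\kappa w_i\,\psi\Big(\frac{\ell_i}{ca}\Big). \tag{7}
$$

The lemma therefore follows whenever

$$
\kappa\,\psi\big(\ell_i/(ca)\big)\ge\pi_i-\theta\ell_i\quad\text{for all }i. \tag{8}
$$

*Case $a=1-1/c$.* Here $\kappa=1$ and $1/(ca)=\theta$, so (8) holds.

*Case $a=1/c_1$.* Here $1/(ca)=a$ and $\kappa(1-a)=1-\theta$. The affine inequality $\kappa(1-a\ell)\ge1-\theta\ell$ holds at $\ell=0$ and $\ell=1$, which proves (8) for $\ell_i\le1$. For $\ell_i>1$, put $t=1/\ell_i$. Then (8) reads

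$$
g(t)\le\theta+\kappa\max\{pt,\ t-a\}.
$$

Since $p\le(1-a)^2$, the right side changes slope at $t_0=a/(1-p)<1$. By convexity it suffices to check $t=0,t_0,1$. The inequality is trivial at $0$ and is an equality at $1$. At $t_0$, inequality (6) with $q=1-p$ gives

$$
g(t_0)\le\frac{pt_0}{1-a}=\kappa pt_0+\theta\,\frac{pt_0}{1-a}\le\kappa pt_0+\theta .
$$

*Case $a=1-\sqrt p$.* Let $m=\sum_{i\notin H}w_i$, so that $V(x)\le|H|+m$. By (7), and because $pc\le1$,

$$
\sum_ig(w'_i)\ge|H|+\kappa m-\frac{1-a}a\,d,\qquad\sum_ig(w_i'')\ge|H|+pc\,m .
$$

Average these bounds with weights $\lambda$ and $1-\lambda$, where

$$
\lambda=\frac{1-pc}{\kappa-pc}=\frac{1-pc}{ca(1-a)}\in[0,1].
$$

The average is $|H|+m-\theta d$. $\blacksquare$

The next lemma is the filter analysis of [3], [5], written for a fractional comparison vector.

**Lemma 4.** *One can compute in polynomial time a point $x^{(0)}$ with the following property. If $(h^*,x^*)$ is $1$-feasible and $\sum_ih_i^*\le\check\epsilon n$, then $\|x^{(0)}-x^*\|\le\rho\sigma$.*

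*Proof.* Take $\sigma=1$ and $\beta=1-2\check\epsilon$. Start with weights $f_i=1$. Let $\bar y$ be their weighted mean, and let $(\lambda n,e)$ be the top eigenpair of $\sum_if_i(y_i-\bar y)(y_i-\bar y)^\top$. If $\lambda\le2/\beta$, output $\bar y$. Otherwise put $\tau_i=\langle y_i-\bar y,e\rangle^2$, multiply each $f_i$ by $1-\tau_i/\max_{f_j>0}\tau_j$, and repeat. Each round sets a new weight to zero.

Let $m_1=\sum_if_i(1-h_i^*)$ and $m_0=\sum_if_ih_i^*$. We claim that $m_1-m_0\ge\beta n$ throughout. This holds initially. Let $\bar y_1$ be the mean under the weights $f_i(1-h_i^*)$. Applying (5) to the two groups of weights gives, as long as the claim holds,

$$
m_1\|\bar y_1-\bar y\|^2\le\lambda n\,\frac{m_0}{m_0+m_1}\le\lambda n\,\frac{1-\beta}2 .
$$

If $\lambda>2/\beta$, then (5) and feasibility give $\sum_if_i(1-h_i^*)\tau_i\le n+\lambda n(1-\beta)/2\le\lambda n/2$. So $m_1$ falls by no more than $m_0$ does, and the claim persists.

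At termination the display gives $\|\bar y_1-\bar y\|\le1/\beta$. Also $m_1\|\bar y_1-x^*\|^2\le n$ by (5). Hence $\|\bar y-x^*\|\le2/\beta=\rho$. $\blacksquare$

The remaining lemmas are used for Theorem 2. We write $j\ni\omega$ to mean $\omega\in T_j$.

**Lemma 5.** *Fix $\Lambda,\tau,\gamma>0$ and an integer $b\ge1$. There are integers $D,K$, with $b\mid D$, for which the following is NP-hard. Given sets $T_j\subseteq\Omega$ of size $D$, with each element in at most $K$ sets, distinguish:*

- *Yes: some subfamily partitions $\Omega$.*
- *No: whenever $m_j\ge0$ and $\sum_{j\ni\omega}m_j\le\Lambda$ for all $\omega$, we have $D\sum_{j:m_j>\tau}m_j\le\gamma|\Omega|$.*

*Proof.* Take a Label Cover instance with $s=\gamma\tau/\Lambda^2$ and left vertex set $U$. Let $\Omega$ consist of the pairs $(e,\zeta)$, where $e$ is a right vertex and $\zeta$ maps $\mathcal B$ to the neighbors of $e$. For $u\in U$ and $\alpha\in\mathcal A$, put

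$$
T_{u,\alpha}=\{(e,\zeta):\ e\sim u,\ \zeta(f_{ue}(\alpha))=u\}.
$$

These sets have a common constant size $D=|\Omega|/|U|$, and each element lies in a bounded number of them. Under a satisfying labeling, $(e,\zeta)\in T_{u,\alpha_u}$ exactly when $u=\zeta(\beta_e)$. This gives a partition.

Now take a negative instance and weights $m$ as in the statement. An element with $\zeta\equiv u$ shows that $\sum_\alpha m_{u,\alpha}\le\Lambda$. Let $U'$ be the set of $u$ having some label $\alpha_u$ with $m_{u,\alpha_u}>\tau$, and fix these labels.

At a right vertex $e$, the projections $f_{ue}(\alpha_u)$ with $u\in U'$ take at most $\Lambda/\tau$ values. Indeed, let $\zeta$ send each such value to a vertex attaining it. Then $(e,\zeta)$ lies in that many sets of weight above $\tau$.

Labeling each $e$ by its most frequent value satisfies at least a fraction $(\tau/\Lambda)|U'|/|U|$ of the edges. Hence the weights above $\tau$ sum to at most $\Lambda|U'|\le s\Lambda^2|U|/\tau=\gamma|U|$.

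Finally, replace each element by $b$ copies. $\blacksquare$

Let $N=D'R$, let $O_1,\dots,O_\chi\in SO(N)$, and write $\langle X\rangle=\operatorname{tr}(X)/N$. A *word of length $\ell$* is an expression $Y=C_0X_1C_1\cdots X_\ell C_\ell$ in which:

- $X_s=O_{t_s}W_sO_{t_s}^\top$, where $W_s$ is diagonal with entries in $[0,1]$;
- $C_s=F_s\otimes I_R$, where $F_s$ is a $D'\times D'$ zero-one matrix with at most one $1$ in each row and column.

Writing $Y=Y_{<s}X_sY_{>s}$, define

$$
\mathcal D_t(Y)=\sum_{s:\,t_s=t}\big(\langle Y_{<s}X_s\rangle\langle Y_{>s}\rangle-\langle Y_{<s}\rangle\langle X_sY_{>s}\rangle\big).
$$

**Lemma 6.** *For all $D',\chi,L$ and $\xi_0>0$, there are $R$ and rational $O_1,\dots,O_\chi$ such that $|\mathcal D_t(Y)|\le\xi_0$ for every $t$ and every word of length at most $L$.*

*Proof.* Choose the $O_t$ independently from Haar measure, and fix a word. Let $Z=e_ie_j^\top-e_je_i^\top$. Replacing $O_t$ by $e^{\varepsilon Z}O_t$ preserves the distribution. Differentiating at $\varepsilon=0$ gives

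$$
\mathsf E\sum_{s:\,t_s=t}Y_{<s}(ZX_s-X_sZ)Y_{>s}=0 .
$$

Take the $(i,j)$ entry and sum over $i,j$. For any matrices $B,C$,

$$
\sum_{i,j}\big(B(e_ie_j^\top-e_je_i^\top)C\big)_{ij}=\operatorname{tr}B\operatorname{tr}C-\operatorname{tr}(BC^\top).
$$

All factors of a word are contractions, so $|\mathsf E\,\mathcal D_t(Y)|\le2L/N$.

The function $\mathcal D_t(Y)$ is $4L^2/\sqrt N$-Lipschitz in $(O_1,\dots,O_\chi)$. By concentration, $|\mathcal D_t(Y)|>\xi_0/4$ has probability $e^{-\Omega(N^2)}$.

Rounding the $W_s$ to a grid of mesh $\xi_0/(8L^2)$ changes $\mathcal D_t$ by at most $\xi_0/4$, and there are only $e^{O(N)}$ rounded words. For large $R$, a union bound gives matrices with $|\mathcal D_t|\le\xi_0/2$ on all words. Rational matrices are dense in $SO(N)$ by the Cayley transform, so a small perturbation finishes the proof. $\blacksquare$

**Lemma 7.** *Fix integers $D\le D'$ and $K$, and numbers $1\le c'<z$ and $\xi>0$. Put $r=D'/D$. There are a constant $R$ and a polynomial-time map from set systems with parameters $D,K$ to rational vectors $v_{ji}\in\mathbb R^\Omega\otimes\mathbb R^R$, $1\le i\le N=D'R$, with the following properties. Here $\Pi_\omega$ is the projection onto the $R$ coordinates of $\omega$.*

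1) *For every $j$, $\sum_iv_{ji}v_{ji}^\top=\sum_{\omega\in T_j}\Pi_\omega$.*

2) *Suppose $w_{ji}\in[0,1]$ and $A=\sum_{j,i}w_{ji}v_{ji}v_{ji}^\top\preceq c'I$. Put $m_j=\frac1N\sum_iw_{ji}$. There are $s_j\ge0$ and $\phi_\omega>0$ such that, for all $\omega$, all $j$ and all $p\in[0,1]$,*

$$
\sum_{j\ni\omega}s_j\le z-\frac1{\phi_\omega}+\xi, \tag{9}
$$

$$
\frac1N\sum_ig(w_{ji})\le s_j\Big(\frac1D\sum_{\omega\in T_j}\psi(\phi_\omega/r)+\frac{m_j}{z-c'}\Big)+\xi. \tag{10}
$$

*Proof.* Choose first $L$ and then $\xi_0$ so that

$$
\xi_1:=\sum_{\ell\ge L}2(\ell+1)(c'/z)^\ell+L(DK)^L\xi_0\le\frac{\xi}{KD'rz^2}.
$$

Call two indices adjacent if their sets intersect. Greedily assign colors $t(j)\le\chi=(DK+1)^L$ so that distinct indices within distance $L$ have different colors. Take the matrices of Lemma 6. They have constant size and do not depend on the input.

Let $J_j$ be the $|\Omega|\times D'$ matrix whose first $D$ columns are the coordinate vectors of $T_j$ and whose other columns are zero. Put $E_j=J_j\otimes I_R$, and let $v_{ji}$ be the columns of $E_jO_{t(j)}$. Then 1) holds and $\|v_{ji}\|\le1$.

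For 2), let $X_j=O_{t(j)}\operatorname{diag}(w_{j\cdot})O_{t(j)}^\top$ and $A_j=E_jX_jE_j^\top$, so that $A=\sum_jA_j$. Define

$$
M=(zI-A)^{-1},\qquad\phi_\omega=\frac{\operatorname{tr}(\Pi_\omega M)}R\ge\frac1z,\qquad\mu_{ji}=v_{ji}^\top Mv_{ji}\in\Big[0,\frac1{z-c'}\Big],
$$

$$
q_j=\langle E_j^\top ME_j\rangle=\frac1D\sum_{\omega\in T_j}\frac{\phi_\omega}r,\qquad
\beta_j=\langle E_j^\top ME_jX_j\rangle=\frac1N\sum_iw_{ji}\mu_{ji},\qquad s_j=\frac{\beta_j}{q_j}.
$$

*Proof of (9).* Fix $\omega\in T_j$ and $\ell<L$. Expand $E_j^\top A^\ell\Pi_\omega E_j$ into words indexed by $j_1,\dots,j_\ell$. Unless $j,j_1,\dots,j_\ell$ is a walk, the word has a zero factor and contributes nothing. There are at most $(DK)^\ell$ walks, and along each of them the color $t(j)$ occurs only at the index $j$. The sum of $\mathcal D_{t(j)}$ over these words is therefore

$$
\sum_{k+k'=\ell-1}\Big(\langle E_j^\top A^kE_jX_j\rangle\langle E_j^\top A^{k'}\Pi_\omega E_j\rangle-\langle E_j^\top A^kE_j\rangle\langle X_jE_j^\top A^{k'}\Pi_\omega E_j\rangle\Big).
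$$

Multiply this expression by $z^{-\ell-1}$ and sum over all $\ell$, using $M=\sum_kz^{-k-1}A^k$. Bound the terms with $\ell<L$ by Lemma 6 and the others by $\|A\|\le c'$. This gives

$$
\Big|\beta_j\phi_\omega-q_j\,\frac{\operatorname{tr}(\Pi_\omega A_jM)}R\Big|\le D'\xi_1 .
$$

Divide by $q_j\phi_\omega\ge1/(rz^2)$ and sum over $j\ni\omega$. Since $\Pi_\omega A_j=0$ for the other $j$, and $AM=zM-I$, we obtain (9).

*Proof of (10).* Let $X'=O_{t(j)}\operatorname{diag}(g(w_{j\cdot}))O_{t(j)}^\top$ and $\hat M=E_j^\top ME_j$. Repeat the argument with $E_j^\top A^\ell E_jX'$. The final factor $X'$ is one more occurrence of the color $t(j)$, so

$$
\big|\beta_j\langle\hat MX'\rangle-q_j\langle X_j\hat MX'\rangle+\langle\hat MX'\rangle-q_j\langle X'\rangle\big|\le\xi_1 .
$$

The matrices $X_j$ and $X'$ are diagonal in the same basis, in which $\hat M$ has diagonal entries $\mu_{ji}$. By Lemma 2,

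$$
q_j\langle X'\rangle\le\frac1N\sum_i\mu_{ji}\,g(w_{ji})(1-q_jw_{ji}+\beta_j)+\xi_1\le\beta_j\big(\psi(q_j)+\beta_j\big)+\xi_1 .
$$

Divide by $q_j\ge1/(rz)$. Convexity of $\psi$ and the bound $\beta_j\le m_j/(z-c')$ give (10). $\blacksquare$

### C. Proof of Theorem 1

1) Let $\mu$ be the mean of the distribution. Run (3) with $v_i=\tilde y_i-\mu$, $X_i=\Sigma$ and $Q=c\sigma^2nI$. Let $Z=n-|S|$. Flagging the discarded and the corrupted indices gives a feasible pair with center $\mu$, so $\mathrm{OPT}_0(c_1)\le\epsilon n+Z$.

Write $\mathsf E_{i-1}$ for expectation given $v_1,\dots,v_{i-1}$. These vectors determine $G_i$, so $\operatorname{tr}(G_i\Sigma)=\mathsf E_{i-1}s_i$. Put $\zeta_i=\min\{1,s_i\}$. By Lemma 1(2),

$$
Z=\sum_i\zeta_i-\sum_{i\in S}s_i\le\Phi_0+\sum_i(\zeta_i-\mathsf E_{i-1}\zeta_i).
$$

Hence $\mathsf EZ\le\Phi_0=\operatorname{tr}(\Sigma(c\sigma^2I-\Sigma)^{-1})$.

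2) Use $X_i=(1+\gamma)\Sigma$ instead. The same argument gives $Z\le\Phi_0+W$, where

$$
\Phi_0\le\frac{(1+\gamma)\operatorname{tr}\Sigma}{(c-1-\gamma)\sigma^2},\qquad W=\sum_i\big(\zeta_i-(1+\gamma)\mathsf E_{i-1}\zeta_i\big).
$$

For $\zeta\in[0,1]$ we have $e^{\gamma\zeta}\le1+\gamma(1+\gamma)\zeta$. Successive conditioning gives $\mathsf Ee^{\gamma W}\le1$, and Markov's inequality proves the claim.

3) Put $r=c/(c-1)^2$. Let a sample be $\mathcal N(0,\frac{\sigma^2n}{rd}I)$ with probability $rd/n$, and zero otherwise. With probability tending to one there are $(r+o(1))d$ nonzero points. Condition on their indices, and divide all points by $\sigma\sqrt n$.

Fix $b$ with $(c-1)^{-2}<b<r$, and let $V$ have as columns a fixed set of $\lceil bd\rceil$ nonzero points. Define

$$
F(V)=\sum_k\min\{1,(\sigma_k(V)-c_1)_+\},
$$

where $\sigma_k(V)$ are the singular values. If a feasible pair has $h_i=0$ on all these points, then $\|V-x\mathbf 1^\top\|\le c_1$. This forces $\sigma_2(V)\le c_1$, and so $F(V)\le1$.

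By the Marchenko–Pastur law, the limiting singular value distribution has right endpoint $(1+\sqrt b)/\sqrt r>c_1$. Thus $\mathsf EF=\Omega(d)$. The function $F$ is $\sqrt d$-Lipschitz in Frobenius norm, and the entries of $V$ have variance $1/(rd)$. Gaussian concentration gives $\mathsf P(F\le1)\le e^{-\Omega(d^2)}$.

A union bound over the $e^{O(d)}$ subsets shows that $\mathrm{OPT}_0(c_1)\ge(r-b-o(1))d$ with probability tending to one. As $b\downarrow(c-1)^{-2}$, we have $r-b\to1/(c-1)$. Part 2) with small $\gamma$ gives the matching upper bound. $\blacksquare$

### D. Proof of Theorem 2

*Parameters.* Write $\theta=\theta_p(c_1)$ and $\Gamma(y)=\max\{py,(\sqrt y-1)^2\}$. By the AM–GM inequality,

$$
\psi(q)(y-1/q)\le\Gamma(y)\qquad\text{for all }q,y>0. \tag{11}
$$

By (2), the number $r_0=1/(ca^2)$ satisfies $r_0\ge1$ and $r_0-\Gamma(cr_0)=\theta$. By continuity, choose a rational $r\ge1$ and numbers $c<c'<z$ with $\Gamma(zr)\le r-\theta+\eta/5$. Set

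$$
\Lambda=(z+1)\Big(1+\frac1{z-c'}\Big)+1,\qquad\tau=\frac{\eta(z-c')}{5r(z+1)},\qquad\gamma=\frac\eta{5r}.
$$

Take a set system from Lemma 5 with $D'=rD$ an integer. Apply Lemma 7 with $\xi=\min\{1/K,\ \eta/(5r(K+1))\}$. This gives $n_0$ vectors in dimension $d=R|\Omega|$.

Add copies of the origin to reach $n=Cn_0$ points, where the constant $C$ is large enough that $1/C\le\check\epsilon$ and $1/(C-1)\le1-c/c'$. Put $\sigma^2=1/n$ and $k=n_0-rd$.

*Yes instances.* Keep the copies of the origin and the $N|\Omega|/D=rd$ vectors belonging to a partition. Their outer products sum to $I$, so $\mathrm{OPT}_0(1)\le k$.

*No instances.* Suppose $(h,x)$ is $c_1$-feasible with $\|h\|_p^p\le k+(\theta-\eta)d$. This bound is at most $n_0$, so $w=\mathbf 1-h$ has total weight at least $n-n_0$. Let $A=\sum_iw_iy_iy_i^\top$. At most $n_0$ points are nonzero. For every unit vector $e$, (5) and the Cauchy–Schwarz inequality give

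$$
e^\top Ae\le c+\frac{(\sum_iw_i\langle y_i,e\rangle)^2}{\sum_iw_i}\le c+\frac{e^\top Ae}{C-1}.
$$

Hence $A\preceq c'I$, and Lemma 7(2) applies.

Inequality (10) with $p=1$ gives $m_j\le s_j(1+1/(z-c'))+\xi$. Together with (9), this yields $\sum_{j\ni\omega}m_j\le\Lambda$. By Lemma 5 and $g(w)\le w$,

$$
\sum_{j:m_j>\tau}\sum_ig(w_{ji})\le\frac ND\,\gamma|\Omega|=\frac{\eta d}5 .
$$

For the other sets, use (10) with the given $p$, then (9) and (11). Since $N/D=rR$,

$$
\begin{aligned}
\sum_{j:m_j\le\tau}\sum_ig(w_{ji})
&\le rR\sum_\omega\sum_{j\ni\omega}\Big[s_j\Big(\psi(\phi_\omega/r)+\frac\tau{z-c'}\Big)+\xi\Big]\\
&\le R\sum_\omega\Big[\psi(\phi_\omega/r)\Big(zr-\frac r{\phi_\omega}\Big)+\frac{r(z+1)\tau}{z-c'}+r(K+1)\xi\Big]\\
&\le\big(\Gamma(zr)+2\eta/5\big)d .
\end{aligned}
$$

Therefore $\|h\|_p^p\ge n_0-(\Gamma(zr)+3\eta/5)d\ge k+(\theta-4\eta/5)d$, a contradiction. $\blacksquare$

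### E. Proof of Theorem 3

Take $\sigma=1$. Let $(h^*,x^*)$ attain $\mathrm{OPT}_p(1)$, with $x^*$ the mean under $w^*=\mathbf 1-h^*$. By Lemma 3, it suffices to find a node with

$$
V(x)\ge\sum_ig(w_i^*)=n-\mathrm{OPT}_p(1). \tag{12}
$$

Since $\sum_ih_i^*\le\|h^*\|_p^p\le\check\epsilon n$, Lemma 4 places the root within distance $\rho$ of $x^*$.

Consider a node $x$ for which $\Delta=x-x^*$ has norm at most $\rho$. Then

$$
\sqrt{w_i^*}\,\|y_i-x\|\le\sqrt n+\rho\le(1+\eta)\sqrt n .
$$

So $w_i^*\le t_i$, and Lemma 2 gives $g(w_i^*)\le\pi_iw_i^*$. By (5), $\sum_iw_i^*v_iv_i^\top\preceq(I+\Delta\Delta^\top)/(1+\eta)^2$. The optimal dual solution therefore satisfies

$$
V(x)\ge\operatorname{tr}Y+\sum_iw_i^*(\pi_i-v_i^\top Yv_i)\ge\sum_ig(w_i^*)+\operatorname{tr}Y-\frac{\operatorname{tr}Y+\Delta^\top Y\Delta}{(1+\eta)^2}.
$$

If (12) fails, then $\Delta^\top Y\Delta>2\eta\operatorname{tr}Y$. The eigenvalues after the $\nu$-th contribute at most $\rho^2\operatorname{tr}Y/\nu\le\eta\operatorname{tr}Y$ to this quantity. Hence one of the top $\nu$ eigenvectors $e$ has $\langle\Delta,e\rangle^2>\eta$. One of the children $x\pm\sqrt\eta\,e$ then has squared distance to $x^*$ less than $\|\Delta\|^2-\eta$.

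Since $\nu\eta\ge\rho^2$, this cannot happen $\nu$ times in succession. Some node of depth less than $\nu$ therefore satisfies (12). $\blacksquare$

### F. Proof of Corollary 1

Use the set $S$ from the proof of Theorem 1(1) with $c=2$, so that $\mathsf EZ\le\operatorname{tr}\Sigma/\sigma^2$. Let

$$
b_i=\mathsf E_{i-1}[v_i\mathbf 1_{i\in S}]=-\mathsf E_{i-1}[v_i\mathbf 1_{i\notin S}].
$$

By the Cauchy–Schwarz inequality, $\|b_i\|^2\le\sigma^2\mathsf E_{i-1}\mathbf 1_{i\notin S}$. Thus $\mathsf E\|\sum_ib_i\|^2\le n\operatorname{tr}\Sigma$. The martingale $\sum_i(v_i\mathbf 1_{i\in S}-b_i)$ obeys the same second moment bound. By Markov's inequality, with probability at least $1-2\delta$,

$$
\epsilon n+Z\le\epsilon'n,\qquad\Big\|\sum_{i\in S}v_i\Big\|\le2\sigma n\sqrt{\epsilon'} .
$$

On this event, Theorem 3 gives $\|\hat h\|_0\le\epsilon'n$. By (5), the set $\hat S=\{i:\hat h_i=0\}$ satisfies $\sum_{\hat S}(y_i-\hat x)(y_i-\hat x)^\top\preceq32\sigma^2nI$.

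Let $J$ be the set of uncorrupted indices in $S\cap\hat S$, so that $|J|\ge(1-2\epsilon')n$. Then

$$
|J|(\hat x-\mu)=\sum_Jv_i-\sum_J(y_i-\hat x)=\sum_Sv_i-\sum_{S\setminus J}v_i+\sum_{\hat S\setminus J}(y_i-\hat x).
$$

By the Cauchy–Schwarz inequality and the two spectral bounds, the middle expression has norm $O(\sigma\sqrt{n|J|})$ and the last has norm $O(\sigma n\sqrt{\epsilon'})$. The first estimate proves the claim for $\epsilon'\ge1/4$, and the second proves it for $\epsilon'<1/4$. $\blacksquare$
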